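# Short Regret Proofs for Action Elimination with Multiple Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Dann, Mansour and Mohri (2023) give regret bounds for action elimination with several reward functions, in which each action is charged only for an aggregate of its gaps, such as the largest. We give short, self-contained proofs. Their bandit theorems follow, as stated, from one bound on the number of plays of an arm. Their bound for tabular Markov decision processes follows from a telescoping sum and the AM–GM inequality, without clipping. The MDP algorithm needs two one-line corrections, and we show by counterexample that the bound is false if either is omitted. With the corrections, we obtain the full bound under the original assumptions, for every coherent operator.

## 1. Introduction

A task can often be described by several reward functions, and an action that is barely suboptimal under one may be clearly suboptimal under another. Dann, Mansour and Mohri (2023), henceforth DMM, turn this observation into regret bounds for action elimination. They have one main theorem for multi-armed bandits and one for Markov decision processes (MDPs). The proof of the second unrolls a potential function, clips the bonuses at gap-dependent thresholds, and relies on Xu et al. (2021) to solve the resulting recursion.

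To see why less is needed, consider an action with gap $g$ that is played $N$ times. It survives only while its confidence interval has width at least of order $g$, and these widths sum to order $\sqrt N$. Hence $gN\lesssim\sqrt N$, which gives $gN\lesssim 1/g$. In an MDP this can fail for an individual state-action pair, which inherits uncertainty from later states. It remains true after summing over all pairs, and that is enough. Our contributions are:

- We prove DMM's bandit results (their Theorems 1 and 2) by one counting argument, with no separate analysis of the rounds after the best arm is eliminated.
- We prove their MDP bound (their Theorem 3), with the same dependence on all parameters, for a corrected algorithm. The only outside tools are standard martingale facts.
- We show that Theorem 3 is false for the algorithm as printed, and that neither correction suffices alone.

## 2. Related Work

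The bandit algorithm extends that of Even-Dar et al. (2006). The MDP algorithm extends AMB (Xu et al., 2021), whose analysis uses the clipping technique of Simchowitz & Jamieson (2019). We keep the comparison of gaps with interval widths from Xu et al. and DMM. The learning rate, the weighted concentration argument and the loss of a factor $1+1/H$ per layer are due to Jin et al. (2018).

The closest later work is Zhang et al. (2025), who treat a single reward. They observed that truncating the $Q$-update invalidates the analysis of AMB, and that its concentration argument is incorrectly centered. They removed the truncation and proved, by induction over layers, that the multi-step target is unbiased. We adopt both repairs, obtaining unbiasedness by optional stopping.

Their analysis of optimistic $Q$-learning, which builds on Yang et al. (2021) and is extended by Zhang et al. (2026), also solves inequalities between visit counts and their square roots. It uses recursively defined weight sequences, separate estimates for optimal and suboptimal pairs, and a further induction over layers. Our argument needs none of these.

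Bounding regret by a fraction of itself is the self-bounding technique of Wei & Luo (2018) and Zimmert & Seldin (2021), used in MDPs by Jin & Luo (2020). Our contribution is to see that it replaces clipping here. Chen & Zhang (2026) study a different multi-reward problem, in which one policy is learned per reward. We know of no other proof of DMM's theorems.

## 3. Setup and Notation

There are $m$ reward functions, indexed by a superscript $i$. A quantity without this superscript is a vector in $\mathbb R^m$. Inequalities, maxima over actions and addition of scalars act coordinatewise. We assume $A\ge2$ actions and fix $\delta\in(0,1)$.

**Assumption 1.** The operator $\mathrm{op}:\mathbb R^m\to\mathbb R$ is coherent: it is monotone, positively homogeneous and sub-additive, and $\mathrm{op}(v+s)=\mathrm{op}(v)+s$ for scalars $s$.

In particular, $\mathrm{op}$ is convex and 1-Lipschitz in the sup norm. Examples are the maximum and the mean.

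### 3.1. Multi-Armed Bandits with Multiple Rewards

Arm $a$ yields i.i.d. reward vectors with mean $\bar r(a)\in[0,1]^m$. Their coordinates are 1-sub-Gaussian and may be dependent. For a set of arms $\mathcal B$, let $\Delta(a;\mathcal B)=\max_{b\in\mathcal B}\bar r(b)-\bar r(a)$, and write $\Delta(a)$ when $\mathcal B$ contains all arms. If $a$ is played $N(a)$ times in $T$ rounds, then $\mathrm{Reg}(T)=\sum_aN(a)\Delta(a)$.

### 3.2. Markov Decision Processes with Multiple Rewards

There are $S$ states in $H$ layers, followed by a terminal state. Rewards $\bar r(x,a)\in[0,1]^m$ are deterministic. For $x$ in layer $h$, let $u(x)=H-h+1$, so that $u=0$ at the terminal state. Episode $k$ starts in a possibly adversarial state $x_{k,1}$ and follows a policy $\pi_k$. With $V^\star,Q^\star$ the vectors of optimal values,

$$\Delta(x,a)=V^\star(x)-Q^\star(x,a),\qquad \mathrm{Reg}(T)=\sum_{k=1}^T(V^\star-V^{\pi_k})(x_{k,1}).$$

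Let $\Delta_2^{\mathrm{op}}(x)$ be the second-smallest entry of $\mathrm{op}(\Delta(x,\cdot))$. As in DMM's Section 5.1, some states may have a single action. These are omitted from sums over $(x,a)$.

## 4. Multi-Reward Action Elimination in Multi-Armed Bandits

Let $\rho_n=c'\sqrt{\ln(mA\ln(n)/\delta)/n}$ for $n\ge2$, where $c'$ is a sufficiently large universal constant.

**Algorithm 1 (DMM).** Initially all arms are active. In round $t$, with active set $\mathcal A_t$:

1. Play a least-played active arm, and update the counts $n_t$ and empirical means $\widehat r_t$.
2. Let $\widehat\Delta_t(a)=\max_{b\in\mathcal A_t}\widehat r_t(b)-\widehat r_t(a)$. Keep the active arms with $\mathrm{op}(\widehat\Delta_t(a))\le\rho_{n_t(a)}$.

We fill in two cases that DMM's pseudocode leaves undefined. We set $\rho_0=\rho_1=\infty$, and if all active actions fail a test, here or in Algorithm 2, an arbitrary one is kept. One display of DMM takes the maximum over $\mathcal A_{t-1}$, and our proof also covers that reading.

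**Theorem 1.** *Under Assumption 1, let $\varepsilon\ge\min_a\mathrm{op}(\Delta(a))$ and $\mathcal A^\varepsilon=\{a:\mathrm{op}(\Delta(a))>\varepsilon\}$. With probability at least $1-\delta$, Algorithm 1 satisfies*

$$\mathrm{op}(\mathrm{Reg}(T))=O\Big(\sum_{a\in\mathcal A^\varepsilon}\frac{\ln(mAT/\delta)}{\mathrm{op}(\Delta(a))}+T\varepsilon\Big).$$

The reason is that a much worse arm fails its test before the best arm can fail. The same fact gives the coordinatewise bound.

**Theorem 2.** *Suppose $\mathrm{op}=\max$ and some arm is optimal for every reward. With probability at least $1-\delta$, for all $\varepsilon\ge0$,*

$$\mathrm{Reg}(T)=O\Big(\sum_{a\in\mathcal A^\varepsilon}\frac{\Delta(a)\ln(mAT/\delta)}{\max(\Delta(a))^2}+T\varepsilon\Big).$$

## 5. Multi-Reward Action Elimination in MDPs

The algorithm receives a slack vector $\varepsilon\in\mathbb R_+^m$ satisfying DMM's agreement condition.

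**Assumption 2.** Each reward $i$ has an optimal policy $\pi_i^\star$ with $\Delta^i(x,\pi_i^\star(x))=0$ and $\Delta(x,\pi_i^\star(x))\le\varepsilon$ for all $x$.

Fix a constant $c\ge4$ and set

$$\iota=\ln\frac{mSAHT}{\delta},\qquad \alpha_n=\frac{H+1}{H+n},\qquad b_n=c\sqrt{H^3\iota/n}.$$

A state is *undecided* in an episode if it has at least two active actions when the episode starts.

**Algorithm 2 (DMM, corrected).** Initially all actions are active, $\underline Q=\underline V=0$, and $\overline Q(x,a)=\overline V(x)=u(x)$. In each episode:

1. In each state $x$, play an active action of largest *width*
$$w(x,a)=\max_i\big(\overline Q^i-\underline Q^i\big)(x,a).$$
2. Update each played pair $(x,a)$ with $x$ undecided. Let this be its $n$-th update, let $x'$ be the next undecided or terminal state on the trajectory, and let $R$ be the reward collected from $x$ until arrival at $x'$. Using the values at $x'$ from the start of the episode, set
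$$\overline Q(x,a)\leftarrow(1-\alpha_n)\overline Q(x,a)+\alpha_n\big(R+\overline V(x')+b_n\big),$$
$$\underline Q(x,a)\leftarrow(1-\alpha_n)\underline Q(x,a)+\alpha_n\big(R+\underline V(x')-b_n\big).$$
Then, with $a'$ ranging over active actions, set
$$\overline V(x)\leftarrow\min\{u(x),\max_{a'}\overline Q(x,a')\},\qquad \underline V(x)\leftarrow\max\{0,\max_{a'}\underline Q(x,a')\}.$$
3. Keep the active actions with $\mathrm{op}(\underline V(x)-\overline Q(x,a)-\varepsilon)\le0$.

This differs from DMM's algorithm in two places.

- **Selection.** DMM maximize $\mathrm{op}(\overline Q-\underline Q)$ in step 1. The two rules coincide for $\mathrm{op}=\max$.
- **Truncation.** DMM apply $\min\{u(x),\cdot\}$ and $\max\{0,\cdot\}$ to the $Q$-updates rather than to the $V$-updates.

**Theorem 3.** *Under Assumptions 1 and 2, fix $\eta\ge\mathrm{op}(\varepsilon)$ and let*

$$g(x,a)=\max\{\eta,\ \mathrm{op}(\Delta(x,a)),\ \Delta_2^{\mathrm{op}}(x)\}.$$

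*With probability at least $1-\delta$, Algorithm 2 satisfies*

$$\mathrm{op}(\mathrm{Reg}(T))\le1600c^2\sum_{x,a}\frac{H^5\iota}{g(x,a)}+4TH\eta.$$

Taking $\eta=\mathrm{op}(\varepsilon)$ gives DMM's bound. Their last term is written $TH\varepsilon$ in the statement and $TH\,\mathrm{op}(\varepsilon)$ in the proof. They bound the conditional expectation of the regret on a good event, whereas Theorem 3 bounds the regret itself on such an event.

### 5.1. Illustrative Examples

Two examples explain the corrections. Both use $\varepsilon_i=T^{-1/2}$ and fixed $c$ and $\delta$. They are proved in Appendix B.3 and are not needed for the upper bounds.

DMM's proof writes $\overline V(x)=\overline Q(x,\hat a)$ for one action $\hat a$, although the maximizer depends on the reward. The resulting loss can compound over layers.

**Example 1.** *Use DMM's selection rule with $m=2$, $\mathrm{op}=\mathrm{mean}$, and either placement of the truncation. There are deterministic MDPs on which the claimed bound is $\tilde O(\sqrt T)$ but the regret is $\Omega(T/\ln T)$.*

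Truncating $Q$ biases the confidence bounds, and an adversary can accumulate this bias.

**Example 2.** *Use DMM's truncation with $m=1$, so that the selection rules coincide. There are MDPs with adaptively chosen initial states on which the claimed bound is $\tilde O(T^{3/4})$ but the regret is $\Omega(T^{19/20})$ with probability $1-o(1)$.*

## 6. Conclusion

The multi-reward MDP bound rests on two facts: surviving actions have gaps bounded by interval widths, and the total width grows like the square roots of the visit counts. The second fact is deterministic and involves neither the gaps nor the operator. Keeping the two apart removes the need for clipping and stops the slack $\varepsilon$ from accumulating across layers.

## A. Proofs for Multi-Armed Bandits

### A.1. Proof of Theorem 1

Work on the event of Lemma 1 below. Let $a^\star$ attain $g^\star=\min_a\mathrm{op}(\Delta(a))$, and fix an arm $a$ with $g=\mathrm{op}(\Delta(a))>8g^\star$.

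Let $n$ be the first index with $\rho_n<g/2$. Since $\rho_2\ge1\ge g$, we have $n\ge3$ and $\rho_n\ge\rho_{n-1}/2\ge g/4$. Thus $\rho_s>2g^\star$ for all $s\le n$.

Suppose $a$ receives its $n$-th play in round $t$. Through that round, every arm has count at most $n$. At any count $2\le s\le n$, the test statistic of $a^\star$ is at most $g^\star+\rho_s/2<\rho_s$, so $a^\star$ passes every test through round $t$. Consequently $\Delta(a)\le\Delta(a;\mathcal A_t)+\Delta(a^\star)$, and

$$\mathrm{op}(\widehat\Delta_t(a))\ge g-g^\star-\rho_n/2>g/2>\rho_n.$$

So $a$ is eliminated. Hence $N(a)\le n$, which means $N(a)\le2$ or $\rho_{N(a)-1}\ge g/2$. In either case,

$$N(a)\le2+\frac{4c'^2\ln(mAT/\delta)}{g^2}.\tag{1}$$

Now $\mathrm{op}(\mathrm{Reg}(T))\le\sum_aN(a)\,\mathrm{op}(\Delta(a))$. Arms with $\mathrm{op}(\Delta(a))\le8\varepsilon$ contribute at most $8T\varepsilon$, and (1) applies to all others. ∎

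### A.2. Proof of Theorem 2

Here $g^\star=0$, so (1) applies to every arm in $\mathcal A^\varepsilon$. Every other arm has $\Delta(a)\le\varepsilon$. Substitute into $\mathrm{Reg}(T)=\sum_aN(a)\Delta(a)$. ∎

**Lemma 1 (Concentration).** *With probability at least $1-\delta$, for all $t$ and $a\in\mathcal A_t$,*
$$\|\widehat\Delta_t(a)-\Delta(a;\mathcal A_t)\|_\infty\le\rho_{n_t(a)}/2.$$

*Proof.* Partial sums $S_s$ of independent centered 1-sub-Gaussian variables satisfy the maximal inequality $\Pr(\max_{s\le M}|S_s|\ge\sqrt{2ML})\le2e^{-L}$. Apply it to every arm and coordinate with $M=2^j$ and $L=\ln(4mAj^2/\delta)$, for all $j\ge1$. Except with probability $\pi^2\delta/12<\delta$, every empirical mean of $s\ge1$ samples then has error at most

$$2\sqrt{\ln\big(4mA(1+\log_2s)^2/\delta\big)/s}.$$

Since $mA/\delta\ge2$, a universal $c'$ makes this at most $\rho_n/4$ whenever $n\ge2$ and $|s-n|\le2$. If $n=n_t(a)\ge2$, every arm of $\mathcal A_{t-1}\supseteq\mathcal A_t$ has such a count $s$, by the least-played rule. ∎

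## B. Proofs for Markov Decision Processes

### B.1. Proof of Theorem 3

We may assume that all $g(x,a)>0$. Since $\mathrm{Reg}(T)\le TH$, we may also assume $\eta\le1$, so that $g\le H$. Let $N(x,a)$ be the total number of updates of $(x,a)$. The *width of an update* is $w(x,a)$ at the start of its episode. Work on the event of Lemma 2.

**Gaps are bounded by widths.** Consider an update of $(x,a)$ of width $w$, with all quantities taken at the start of the episode. Every active action at $x$ has width at most $w$. Each $\pi_i^\star(x)$ is active, so $V^\star(x)\le\underline V(x)+w$. For any active $a'$, we also have $Q^\star(x,a')\ge\overline Q(x,a')-w$. Hence

$$\Delta(x,a')\le\big(\underline V(x)-\overline Q(x,a')-\varepsilon\big)+\varepsilon+2w.$$

Applying $\mathrm{op}$ and the test in step 3, which also holds initially, gives $\mathrm{op}(\Delta(x,a'))\le\eta+2w$. This holds for $a$ and for at least one other action, so

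$$g(x,a)\le\eta+2w.\tag{2}$$

**Self-bounding.** Let $G=\sum_{x,a}N(x,a)g(x,a)$. Sum (2) over the at most $TH$ updates, then apply Lemma 3 and AM–GM:

$$G\le TH\eta+28Hb_1\sum_{x,a}\sqrt{N(x,a)}\le TH\eta+\frac G2+\sum_{x,a}\frac{392H^2b_1^2}{g(x,a)}.$$

Therefore

$$G\le2TH\eta+784c^2\sum_{x,a}\frac{H^5\iota}{g(x,a)}.\tag{3}$$

**From gaps to regret.** Let $Y_k\in[0,H^2]$ be the sum of $\mathrm{op}(\Delta(x,a))$ along episode $k$. At a decided state, the remaining action equals every $\pi_i^\star(x)$ and so has zero gap. Thus $\sum_kY_k\le G$.

Let $\mathbb E_k$ denote expectation given the past and $x_{k,1}$. By the Bellman equation, $(V^\star-V^{\pi_k})(x_{k,1})$ is the expected sum of gaps in episode $k$. Sub-additivity and Jensen's inequality give $\mathrm{op}(\mathrm{Reg}(T))\le\sum_k\mathbb E_kY_k$.

Since $e^{-y}\le1-y/2$ on $[0,1]$, the variable $\exp\big(\sum_k(\tfrac12\mathbb E_kY_k-Y_k)/H^2\big)$ has unconditional mean at most one. By Markov's inequality, outside a further event of probability $\delta/2$,

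$$\mathrm{op}(\mathrm{Reg}(T))\le2G+2H^2\ln(2/\delta).$$

Insert (3). The last term is absorbed because $g\le H$ and $\ln(2/\delta)\le\iota$. ∎

### B.2. Supporting lemmas

Since $0\le R\le u(x)-u(x')$, induction shows that on every run

$$\underline Q\le\overline Q,\qquad\underline Q\le u,\qquad\overline Q\ge0,\qquad0\le\underline V\le\overline V\le u.$$

After $n\ge1$ updates, a $Q$-estimate is the average of its $n$ targets with weights $\alpha_n^t=\alpha_t\prod_{s=t+1}^n(1-\alpha_s)$. These sum to one because $\alpha_1=1$. They increase in $t$ because $\alpha_n^t/\alpha_n^{t+1}=t/(H+t)$. Hence $\sum_t(\alpha_n^t)^2\le\alpha_n\le2H/n$.

**Lemma 2 (Valid confidence bounds).** *With probability at least $1-\delta/2$, at the start of every episode all actions $\pi_i^\star(x)$ are active, $\underline Q\le Q^\star\le\overline Q$, and $\underline V\le V^\star\le\overline V$.*

*Proof.* Call an episode *sound* if all $\pi_i^\star(x)$ are active at its start. Fix $x,a,i$. If the $t$-th update of $(x,a)$ occurs in a sound episode, let

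$$\xi_t=R^i+V^{\star,i}(x')-Q^{\star,i}(x,a).$$

Otherwise let $\xi_t=0$.

Condition on the history up to this play of $(x,a)$ in a sound episode. Consider the reward collected since $x$ plus $V^{\star,i}$ of the current state. After one step it has mean $Q^{\star,i}(x,a)$. It then evolves as a martingale until $x'$ is reached, because actions at decided states are optimal. The decided states are fixed at the start of the episode, so arrival at $x'$ is a bounded stopping time. Thus $(\xi_t)$ is a martingale difference sequence with $|\xi_t|\le H$, and the Azuma–Hoeffding inequality gives

$$\Pr\Big(\Big|\sum_{t\le n}\alpha_n^t\xi_t\Big|>b_n\Big)\le2\exp\Big(-\frac{nb_n^2}{4H^3}\Big)\le2e^{-4\iota}.$$

With probability at least $1-\delta/2$, none of these events occurs for any $x,a,i$ and $n\le T$.

Now induct on episodes. The claim holds initially. If it holds through the start of episode $k$, then after that episode every pair with $n\ge1$ updates satisfies

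$$(\overline Q^i-Q^{\star,i})(x,a)\ge\sum_{t\le n}\alpha_n^t(\xi_t+b_t)\ge0,$$

and symmetrically $\underline Q\le Q^\star$. The bounds on $V^\star$ follow because each $\pi_i^\star(x)$ is active in step 2. Finally,

$$\underline V(x)-\overline Q(x,\pi_i^\star(x))-\varepsilon\le\Delta(x,\pi_i^\star(x))-\varepsilon\le0,$$

so $\pi_i^\star(x)$ survives step 3. ∎

**Lemma 3 (Total width).** *On every run, the widths of all updates sum to at most $14Hb_1B$, where $B=\sum_{x,a}\sqrt{N(x,a)}$.*

*Proof.* Fix a pair with $N\ge1$ updates. Let $w_n$ be its width after $n$ updates, and let $D_n$ be the value of $\max_i(\overline V^i-\underline V^i)(x')$ used in the $n$-th. Step 2 gives

$$Hw_n+nw_n-(n-1)w_{n-1}\le(H+1)(D_n+2b_n).$$

Sum over $n\le N$. The terms $nw_n-(n-1)w_{n-1}$ telescope to $Nw_N\ge0$. Since $w_0\le H$ and $\sum_{n\le N}b_n\le2b_1\sqrt N$,

$$\sum_{n=0}^{N-1}w_n\le H+\Big(1+\frac1H\Big)\Big(\sum_{n=1}^ND_n+4b_1\sqrt N\Big).\tag{4}$$

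If $x'$ is terminal, then $D_n=0$. Otherwise $D_n$ is at most the largest width among the actions that were active when the values at $x'$ were last set. By step 1, this is the width of the current episode's update at $x'$, unless an action of $x'$ was eliminated in between.

In that exceptional case we use $D_n\le H$. It occurs at most once per eliminated action, since the current visit resets the values at $x'$. An action that was never updated has $\overline Q=u$ and is not eliminated. There are therefore at most $B$ exceptions.

Let $F_h$ be the total width of updates in layers $h,\dots,H$, with $F_{H+1}=0$. Distinct updates are followed by distinct next updates, in strictly later layers. Summing (4) over the at most $B$ updated pairs in these layers, and using $2H\le b_1$, gives

$$F_h\le HB+\Big(1+\frac1H\Big)(F_{h+1}+HB+4b_1B)\le\Big(1+\frac1H\Big)(F_{h+1}+5b_1B).$$

Hence $F_1\le5eHb_1B\le14Hb_1B$. ∎

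Lemma 3 also holds with DMM's truncation, which can only decrease $w_n$ in the first display of the proof.

### B.3. Proofs for the examples

A *corridor* is a path of single-action states, paying zero unless stated otherwise. DMM mark states as decided only from the second episode on. To match this literally, spend the first episode in a separate corridor.

Set $b_0=\infty$. Induction on $n$ gives $\sum_t\alpha_n^t/t\le(1+1/H)/n$, so by Jensen's inequality

$$b_n\le\sum_t\alpha_n^tb_t\le\sqrt{1+1/H}\;b_n.\tag{5}$$

**Proof for Example 1.** Let $H\to\infty$ and set

$$s_j=1.05^{-j}/H,\qquad v_j=1+42s_j,\qquad T=\lfloor s_{H-1}^{-2}\rfloor.$$

Note that $v_{j+1}=v_j-2s_j$. Take states $x_1,\dots,x_{H-1}$ in successive layers, and start at $x_1$. For $j<H-1$, the action *continue* pays zero and leads from $x_j$ to $x_{j+1}$.

Each $x_j$ also has two *exits* $e\in\{1,2\}$. Exit $e$ leads through a corridor to its own state $y$ in layer $H$. That state has two identical actions, whose reward $r$ is $1/2$ in coordinate $e$ and $1$ in the other. The exit itself pays $v_j-r$. Thus both exits are optimal for both rewards, and *continue* has gap $2s_j$.

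*Width of an exit.* The mean width of an action at $y$ depends only on its count $t$. Once $b_t\le1/4$, it is strictly below all its earlier values. So after $O(b_1^2)$ visits, the two counts at $y$ differ by at most one. At any later visit $t$, (5) places the value bounds at $y$ within $(\sqrt2+o(1))b_t$ of $r$. Moreover, the upper bound is exact in the coordinate where $r=1$.

Consider an exit with $n$ plays, where $b_n=o(1)$. The early visits have total weight $O(b_1^2/n)=o(b_n)$. Each of its four confidence bounds carries its own bonus, and three also inherit an error from $y$. Its mean width is therefore at most

$$\tfrac12\big(4+3\sqrt2+o(1)\big)b_n<4.13\,b_n.\tag{6}$$

*Invariant.* We show by induction on episodes that:

- nothing is eliminated;
- each exit at $x_j$ has a count $n$ with $b_n\ge s_j$;
- in both coordinates, the value interval at $x_j$ contains $I_j=[v_j-2s_j,\ v_j+2.4s_j]$.

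These hold initially. If they have held so far, the intervals of *continue* at $x_j$ contain $I_{j+1}$, so its mean width is at least $4.4s_{j+1}>4.19s_j$. An exit with $b_{n+1}<s_j\le b_n$ has $b_n=(1+o(1))s_j$, so by (6) it is not selected. At $x_{H-1}$, use $b_T\ge s_{H-1}$ instead. This preserves the count condition.

At the $t$-th play of an exit, both actions at $y$ have count at most $t$, and one has count at most $t/2$. Thus $\underline V(y)\le r-s_j$ and $\overline V^e(y)\ge1/2+\sqrt2s_j$. Adding the exit's bonus, its intervals contain $[v_j-2s_j,v_j]$, and in coordinate $e$ its interval contains $I_j$.

All action intervals at $x_j$ therefore contain $v_j-2s_j=v_{j+1}$, and those at $y$ contain $r$. So nothing is eliminated, and the value intervals at $x_j$ contain $I_j$. This completes the induction.

*Regret.* The exits at $x_1$ are played at most $2b_1^2/s_1^2=O(H^6)$ times. Every other episode costs at least $2s_1$ under both rewards, so the regret is $\Omega(T/H)$. Since $H=\Theta(\ln T)$ and $S=O(H^2)$, the claimed bound is $\tilde O(\sqrt T)$. ∎

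**Proof for Example 2.** Let $T\to\infty$ and set

$$H=100,\qquad d=T^{-1/20},\qquad M=\lceil d^{-5}\rceil,\qquad N=\lfloor b_1^2/(4d^2)\rfloor.$$

For large $T$, we have $2d\le b_N\le2.5d$. A root $x$ in layer 1 has two actions.

- Action $a^\star$ pays zero and leads through a corridor to a uniformly random one of $M$ states in layer 3. Each has two actions, paying 1 and 0, followed by a corridor paying 1 per step. So $Q^\star(x,a^\star)=98$.
- Action $a$ and its corridor pay $98-2d$ in total and lead to a uniformly random one of $M$ states $y$ in layer 99. Each $y$ has two zero-reward actions. *Gamble* reaches a single-action state paying 1 with probability $d$, and otherwise one paying 0. *Pass* always reaches the latter. So $Q^\star(x,a)=98-d$.

Each $y$ can also be reached by a corridor from its own initial state. Since $S=O(M)$, the claimed bound is $\tilde O(T^{3/4})$.

*Creating the bias.* For each $y$ in turn, the adversary sends the agent to $y$ until *gamble* first succeeds, say on its $\tau$-th play. Until then, the lower bounds at $y$ are zero, and an action with $n$ plays has upper bound in $[\min\{2,b_n\},2b_n]$. The selection rule therefore keeps the count $n$ of *pass* small enough that $b_n\ge\min\{2,b_\tau\}/3$. In particular, this whole phase takes $O(M/d)=o(T)$ episodes in expectation.

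After the success,

$$\underline V(y)=Z:=\alpha_\tau(1-b_\tau)_+.$$

Both actions remain active, because $\alpha_\tau\le b_\tau/3$ for large $T$. The variables $Z\in[0,1]$ are i.i.d. across states. The event $d^{-1/2}\le\tau\le1/d$ has probability tending to $1-1/e$, and on it $Z\ge(101-o(1))d$. Thus $\mathbb EZ\ge50d$, although $V^\star(y)=d$.

*Using the bias.* All remaining episodes start at $x$. Draw the successive destinations of both root actions in advance. Since $N^2=o(M)$, the first $N$ destinations of each are distinct with probability $1-o(1)$. Condition on this.

Let $Z_t$ belong to the $t$-th destination of $a$, and let $\mu_n=98-2d+\sum_t\alpha_n^tZ_t$. After $1\le n\le N$ plays of $a$, the truncated updates give

$$\mu_n-2b_n\le\underline Q(x,a)\le\mu_n,\qquad\mu_n+2d\le\overline Q(x,a)\le100.$$

After any number $n$ of plays of $a^\star$, we have $\underline Q(x,a^\star)\le98$ and $\overline Q(x,a^\star)\le98+2b_n$. For $n\le N$ its width is at least 98, since it has reached only previously unvisited states.

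Thus $a$ stays active, with width at least $2d$, until its $N$-th play. By Lemma 3 and Cauchy–Schwarz, only $\tilde O(\sqrt{ST}/d)=o(T)$ updates have width at least $2d$. So within $o(T)$ episodes, either $a^\star$ is eliminated or $a$ receives its $N$-th play.

In the latter case, $a$ was selected with width below 3. Hence $a^\star$ has at least $N$ plays, and $\overline Q(x,a^\star)\le98+5d$. On the other hand, $\mu_N$ has mean at least $98+48d$ and variance at most $\alpha_N=o(d^2)$. By Chebyshev's inequality, with probability $1-o(1)$,

$$\underline Q(x,a)\ge98+33d>\overline Q(x,a^\star)+\varepsilon.$$

So $a^\star$ is eliminated in this case too. Each of the remaining $(1-o(1))T$ episodes costs at least $d$, giving regret $\Omega(T^{19/20})$. ∎
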